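# Sharp Sobolev Regularity of Finite-Order Solution Branches in Semialgebraic Composite Problems

Claude

*Autonomous unpublished manuscript*

Proto-derivatives of partial subgradient mappings supply rates of change for the solutions to a parameterized optimization problem. We ask whether a solution that is not Lipschitz continuous can still be recovered by integrating these rates. For a semialgebraic convex function composed with a $C^k$ mapping under the usual constraint qualification, we show that every continuous branch of local minimizers with uniform growth of order $k\ge2$ belongs to $W^{1,r}_{\rm loc}$ for all $1\le r<k/(k-1)$. The bound on $r$ is sharp, and no Hölder class of order below $k$ can replace $C^k$. The result comes from a theorem on branches of finite order for inclusions $G(x,p)\in D$, with $G$ smooth and $D$ semialgebraic, which extends the Parusiński–Rainer theorem on roots of polynomials. For a general convex outer function the conclusion fails: even under uniform strong convexity, the minimizer can be a singular function of the parameter or be nowhere differentiable.

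*Keywords:* Variational analysis, partial subgradient mappings, proto-derivatives, amenable functions, implicit functions, absolute continuity, semialgebraic sets

*2020 Mathematics Subject Classification:* Primary 49J53, 90C31; Secondary 14P10, 26B10, 46E35

## 1. Introduction

Much of sensitivity analysis consists in differentiating a solution that is known only implicitly. In variational analysis this is done through graphs. For a mapping $\Gamma:\mathbb R^l\rightrightarrows\mathbb R^n$ and $v\in\Gamma(w)$, the outer limit of the sets $[\operatorname{gph}\Gamma-(w,v)]/t$ as $t\searrow0$ is the graph of a mapping $\Gamma'^{+}_{w,v}$. When the full limit exists, this mapping is the *proto-derivative* of Rockafellar [1].

The case that matters most in optimization is the partial subgradient mapping $\partial_1f$, which assigns to $(x,p)\in\mathbb R^n\times\mathbb R^d$ the subgradients of $f(\cdot,p)$ at $x$. The points $x$ with $0\in\partial_1f(x,p)$ are the *quasi-solutions* for the parameter $p$. Suppose that $f=g\circ F$, with $F$ of class $C^2$ and $g$ lower semicontinuous, proper and convex. At a point of $\operatorname{dom}f$ where

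$$y\in N_{\operatorname{dom}g}(F(x,p)),\quad \nabla_1F(x,p)^*y=0\quad\Longrightarrow\quad y=0, \tag{1.1}$$

$f$ is called *strongly amenable in $x$ with compatible parameterization in $p$*, and one has $\partial_1f(x,p)=\nabla_1F(x,p)^*\partial g(F(x,p))$; see [2].

Levy and Rockafellar [3] computed the proto-derivatives of $\partial_1f$ when $g$ is piecewise linear-quadratic. Poliquin and Rockafellar [4] went on to a class that includes the convex functions $g$ that are piecewise-$C^2$ with polyhedral pieces. Here *piecewise-$C^k$ with polyhedral pieces* means that $\operatorname{dom}g$ is a finite union of polyhedral sets $D_i$, on each of which $g$ agrees with a function $g_i$ that is $C^k$ around $D_i$. Formulas for conic constraints were obtained, under further conditions, by Gfrerer and Mordukhovich [5]. The purpose of such formulas is that a path $s(t)$ of quasi-solutions, wherever it is differentiable, satisfies

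$$0\in(\partial_1f)'^{+}_{(s(t),t),0}\,(\dot s(t),1). \tag{1.2}$$

This paper is concerned with whether the rates in (1.2) account for the motion of $s$, that is, whether $s$ is absolutely continuous.

There is no difficulty when $s$ is Lipschitz continuous, as under strong regularity [6] or full stability [7], [8]. But Robinson [9] showed that Lipschitz continuity can fail for a strongly convex quadratic program satisfying Slater's condition. Growth conditions yield Hölder estimates and, in favorable cases, directional derivatives; see [10]–[12]. Those properties do not by themselves imply that a path has finite length. Tame geometry bounds lengths when all the data are semialgebraic, as in [13]. In an amenable representation, however, $F$ is an arbitrary smooth mapping even if $g$ is semialgebraic, and a path may pass through degenerate points infinitely often.

The closest precedent that we know concerns a single polynomial equation. It builds on work of Ghisi and Gobbino [14] on radicals.

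**Theorem 1.1.** (Parusiński and Rainer [15]) *Consider a monic complex polynomial of degree $k\ge2$ whose coefficients are $C^{k-1,1}$ functions on an open set $\Omega\subset\mathbb R^d$. Every continuous root belongs to $W^{1,r}_{\rm loc}(\Omega)$ for $1\le r<k/(k-1)$.*

The proof in [15] splits the polynomial into factors and proceeds by induction on the degree. Optimality conditions offer no such factorization. We will show that only one consequence of it is needed: the points where the polynomial has modulus at most $\varepsilon^k$ lie in $k$ disks of radius $\varepsilon$.

**Definition 1.2.** Let $G=(G_1,\dots,G_m)$ map an open subset of $\mathbb R^n\times\mathbb R^d$ into $\mathbb R^m$, and let $D\subset\mathbb R^m$. A *branch* is a continuous mapping $s:\Omega\to\mathbb R^n$, with $\Omega\subset\mathbb R^d$ open, such that $G(s(p),p)\in D$ for all $p\in\Omega$. For positive integers $k_i$, it has *order* $(k_1,\dots,k_m)$ if there exist $Q\in\mathbb N$ and $\varepsilon_0>0$ such that, for all $p\in\Omega$ and $\varepsilon\in(0,\varepsilon_0]$, the set

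$$A(p,\varepsilon)=\Big\{x\ \Big|\ |x-s(p)|\le\varepsilon_0,\ \ G(x,p)+e\in D\text{ for some $e$ with } |e_i|\le\varepsilon^{k_i}\text{ for all } i\Big\}$$

can be covered by $Q$ balls of radius $\varepsilon$.

Balls whose radius is a fixed multiple of $\varepsilon$ serve equally well, after a change of $Q$. Thus a uniform error bound $|x-s(p)|^k\le\kappa\operatorname{dist}(G(x,p),D)$ gives order $(k,\dots,k)$. But the definition also allows branches to cross and bifurcate. For instance, a branch of a scalar $C^k$ equation $G(x,p)=0$ has order $k$ near any point where $\partial^kG/\partial x^k\ne0$, as one sees by taking $k$th divided differences.

Recall that a set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. Our main result is the following.

**Theorem 1.3.** *Let $D$ be semialgebraic, let each $G_i$ be of class $C^{k_i}$, and suppose that $k=\max_ik_i\ge2$. Then every branch $s$ of order $(k_1,\dots,k_m)$ satisfies*

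$$s\in W^{1,r}_{\rm loc}(\Omega;\mathbb R^n)\qquad\text{for }1\le r<\frac k{k-1}. \tag{1.3}$$

*In particular, when $d=1$ the branch is locally absolutely continuous.*

No convexity, monotonicity or uniqueness is assumed. Variational inequalities and complementarity problems over semialgebraic sets can be written in this form. The proof also yields Theorem 1.1 (see Remark 2.7), though not the explicit norm estimates in [15]. When the parameters enter only through finitely many coefficients of a semialgebraic problem with finitely many solutions, finite order is automatic.

**Corollary 1.4.** *Let $S:\mathbb R^l\rightrightarrows\mathbb R^n$ have a compact semialgebraic graph, with every set $S(c)$ finite. There is an integer $k\ge2$ such that (1.3) holds whenever $c:\Omega\to\mathbb R^l$ is $C^k$, $s$ is continuous, and $s(p)\in S(c(p))$ for all $p$. If $S$ is single-valued on its domain, any $k\ge2$ for which it is Hölder continuous with exponent $1/k$ will do.*

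For the question with which we began, the answer is as follows.

**Theorem 1.5.** *Let $f=g\circ F$, where $F$ is $C^k$ with $k\ge2$ and $g$ is lower semicontinuous, proper and convex. Suppose that $g$ is semialgebraic, or piecewise-$C^k$ with polyhedral pieces. Let $s:\Omega\to\mathbb R^n$ be continuous, with $f$ finite and (1.1) satisfied at every point $(s(p),p)$. Assume that one of the following holds, with positive constants $\sigma,\varepsilon_0,Q$ independent of $p\in\Omega$:*

(a) *$f(x,p)\ge f(s(p),p)+\sigma|x-s(p)|^k$ whenever $|x-s(p)|\le\varepsilon_0$;*

(b) *$k=2$, $0\in\partial_1f(s(p),p)$, and for each $\varepsilon\in(0,\varepsilon_0]$ the points $x$ with $|x-s(p)|\le\varepsilon_0$ and $\operatorname{dist}(0,\partial_1f(x,p))\le\varepsilon$ can be covered by $Q$ balls of radius $\varepsilon$.*

*Then (1.3) holds. When $d=1$, the path $s$ is the indefinite integral of its derivative, which satisfies (1.2) almost everywhere.*

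With $k=2$, case (a) covers nonlinear, second-order cone and semidefinite programs with $C^2$ data, under Robinson's constraint qualification and uniform quadratic growth along the branch. The multipliers need not be unique, and the minimizers need not be tilt stable. Case (b) admits quasi-solutions that are not minimizers.

The theorem is sharp. Consider

$$f(x,t)=|x^k-c(t)|+\delta_{[0,\infty)}(x),\qquad s(t)=\max\{c(t),0\}^{1/k},$$

for which $g$ is polyhedral and both (1.1) and (a) hold. With $c(t)=t$, the derivative of $s$ is not in $L^{k/(k-1)}$ near $0$. Next, in the manner of [14], let $c$ be a sum of rescaled copies of a smooth nonnegative bump, with heights $j^{-k}$, on adjacent intervals of lengths $1/(j\log^2j)$, $j\ge2$. Then $c\in C^{k-1,\gamma}$ for every $\gamma<1$, while $s$ has infinite variation.

One might hope that convexity of $g$ could take the place of semialgebraicity, so that Theorem 1.5 would cover all strongly amenable functions. It cannot.

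**Theorem 1.6.** *For $n=1$ and for $n=2$ there is a function $f:\mathbb R^n\times(0,1)\to\mathbb R$ such that $f(x,t)+\frac12|x|^2$ is convex in $(x,t)$, $f(x,t)-\frac12|x|^2$ is convex in $x$, and the unique minimizer $s(t)$ of $f(\cdot,t)$ is continuous, but*

(a) *for $n=1$, $s$ is nonconstant and $\dot s=0$ almost everywhere;*

(b) *for $n=2$, $s$ is nowhere differentiable.*

These functions are strongly amenable with compatible parameterization, through the polynomial mapping $F(x,t)=(x,t,-\frac12|x|^2)$. They satisfy both (a) and (b) of Theorem 1.5 with $k=2$. In the first of them, strong convexity makes $0$ the only rate permitted by (1.2) at almost every $t$, and yet the minimizer moves.

Replacing smooth data by Taylor polynomials in order to use bounds from semialgebraic geometry is an idea of Yomdin [16]. We use one Taylor polynomial to examine a branch at all distances from a base point at once. Only a bounded number of dyadic scales turn out to be irregular, and a stopping-time argument converts this into (1.3). The proofs occupy the next section.

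## 2. Proof Developments

We begin with two facts about semialgebraic sets. The *complexity* of such a set is a bound on the dimension of the space and on the number and degrees of the polynomials describing it. The size of their coefficients plays no role. The following standard facts will be used freely [17], [18].

- Definitions by first-order formulas, cylindrical decompositions and semialgebraic selections can be carried out with complexity bounded in terms of that of the data.
- A semialgebraic subset of $\mathbb R$ has a bounded number of components.
- A semialgebraic function of one variable is $C^1$ and monotone on each of a bounded number of intervals, which cover its domain up to a bounded number of points. Its graph lies in the zero set of a nonzero polynomial of bounded degree.

An *octave* will mean an interval $[a,2a]$ with $a>0$. A rational number has *height* at most $N$ if it equals $i/j$ for integers with $|i|\le N$ and $1\le j\le N$. The closed unit ball is denoted by $\mathbb B$.

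**Proposition 2.1.** *Let $\varphi$ be a positive semialgebraic function on an open interval $T\subset(0,\infty)$. There is a number $N$, depending only on the complexity of $\varphi$, such that after at most $N$ octaves are removed from $T$, one has on each remaining interval*

$$ct^\beta\le\varphi(t)\le Nct^\beta$$

*for some $c>0$ and some rational $\beta$ of height at most $N$.*

**Proof.** There is a nontrivial identity $\sum a_{ij}t^i\varphi(t)^j=0$ of bounded degree. At each $t$, the two terms of largest absolute value therefore agree in size up to a bounded factor. Divide $T$ at a bounded number of points so that the indices $(i,j)$ and $(i',j')$ of these terms can be taken constant on each subinterval. If $j\ne j'$, the estimate holds with $\beta=(i'-i)/(j-j')$. If $j=j'$, then $t^{i-i'}$ is constant up to a bounded factor, so a bounded number of octaves cover the subinterval. Remove these, along with octaves containing the division points. □

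The next argument adapts the talweg technique of Kurdyka [19], as applied to moving sets by Daniilidis and Drusvyatskiy [13].

**Proposition 2.2.** *Let $T\subset(0,\infty)$ be an open interval, and let $W\subset T\times[-1,1]^l$ be semialgebraic and relatively closed, with fibers $W_t$. There is a number $N$, depending only on the complexity of $W$, such that after at most $N$ octaves are removed from $T$, any $t,t'$ in the same remaining interval satisfy*

$$W_{t'}\subset W_t+|\log(t'/t)|\,\mathbb B .$$

**Proof.** Call a point $w\in W_t$ *fast* if the lower limit of $\operatorname{dist}(w,W_\tau)/|\tau-t|$ exceeds $1/t$, either as $\tau\searrow t$ or as $\tau\nearrow t$. The set $B$ of all $t$ for which a fast point exists has bounded complexity. Select a fast point $w(t)$ for each $t\in B$, again with bounded complexity. Then $|\dot w(t)|>1/t$ at all but finitely many points of $B$. Each coordinate of $w$ is bounded by $1$ and has a bounded number of monotone pieces, so $\int_Bdt/t$ is bounded. As $B$ has a bounded number of components, a bounded number of octaves cover it.

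Remove these octaves, and fix $t'$ in a remaining interval and $w'\in W_{t'}$. On that interval the function $\delta(t)=\operatorname{dist}(w',W_t)$ is lower semicontinuous. Where it is finite, a nearest point exists and is not fast. Hence, as a function of $\log t$, it has lower Dini derivative at most $1$ in both directions.

Given $t$ in the interval and $\epsilon>0$, take the point $\tau$ between $t'$ and $t$ that is farthest from $t'$ and satisfies $\delta(\tau)\le(1+\epsilon)|\log(\tau/t')|$. It exists by lower semicontinuity, and the bound on the Dini derivative forces $\tau=t$. Now let $\epsilon\searrow0$. □

**Proof of Theorem 1.3.** Replacing $D$ by its closure only changes $Q$ and $\varepsilon_0$, so we take $D$ to be closed. It suffices to treat $r>1$. Put

$$\alpha=1/k,\qquad \nu=1-r(1-\alpha)>0.$$

Constants depending only on $n$, $D$, $Q$ and the $k_i$ will be called *structural*. They are denoted by $C$ and $N$ and may increase as we proceed. We write $a\asymp b$ when $a/C\le b\le Ca$. We will use repeatedly that a connected set covered by $Q$ balls of radius $\varepsilon$ has diameter at most $2Q\varepsilon$.

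Fix $\bar p\in\Omega$ and $\eta\in(0,1/(9Q)]$. The value of $\eta$ will be chosen after Claim 2.4, and it is important that structural constants do not depend on it. There exists $\rho_0\in(0,\varepsilon_0/2]$ with the following property. If $z_0$ is within $\rho_0$ of $(s(\bar p),\bar p)$ and $P_i$ is the Taylor polynomial of $G_i$ of degree $k_i$ at $z_0$, then $R_i=G_i-P_i$ satisfies

$$R_i(z_0)=0,\qquad R_i\text{ has Lipschitz constant }\eta^{k_i}\rho^{k_i-1}\text{ on }z_0+\rho\mathbb B\quad(0<\rho\le\rho_0). \tag{2.1}$$

In particular $|R_i(z)|\le(\eta|z-z_0|)^{k_i}$ on $z_0+\rho_0\mathbb B$.

Choose a closed cube around $\bar p$ over which the graph of $s$ has diameter at most $\rho_0/C_0$. Here $C_0$ is a structural constant, so large that all points used below lie within $\rho_0$ of the base point $z_0$ and all tolerances $\varepsilon$ in Claim 2.3 are at most $\varepsilon_0$.

Fix all coordinates of $p$ but one. The remaining coordinate $t$ ranges over a compact interval $I_0$. We write $s(t)$, $G(x,t)$, $A(t,\varepsilon)$ accordingly, and put $z(t)=(s(t),t)$. For intervals $I\subset I_0$ let

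$$H(I)=\sup\big\{|z(t')-z(t)|/|t'-t|^\alpha\ \big|\ t,t'\in I,\ t\ne t'\big\}.$$

If $\Lambda$ is a local Lipschitz constant for $G$ and the cube is small, then $s([t,t'])\subset A(t,\varepsilon)$ for $\varepsilon=(\Lambda|t'-t|)^\alpha$. Hence $H(I_0)$ is finite, with a bound independent of the fixed coordinates.

**Claim 2.3.** *For each $t_0\in I_0$, at most $N$ octaves can be removed from $(0,\infty)$ so that the following holds for each remaining interval $T$ and each sign. Either $t_0\pm h\notin I_0$ for all $h\in T$, or else $t_0\pm h\in I_0$ for all $h\in T$ and*

$$|z(t_0\pm h)-z(t_0)|\asymp c_\pm h^{\beta_\pm}, \tag{2.2}$$

$$|z(t_0\pm h')-z(t_0\pm h)|\le C\,|z(t_0\pm h)-z(t_0)|\,(\lambda+\eta\lambda^\alpha) \tag{2.3}$$

*for $h,h'\in T$ with $\lambda:=|h'-h|/h\le\frac12$. Here $c_\pm>0$ and $\beta_\pm$ depend on $T$, and $\beta_\pm$ is rational of height at most $N$.*

**Proof of Claim 2.3.** We treat the plus sign and translate so that $z_0=z(t_0)=0$. Remove an octave containing the right endpoint of $I_0$, if that endpoint is positive. Let $E$ consist of the pairs $(t,\rho)$ with $0<t\in I_0$ and $\rho\le\rho_0$ for which there exist $x$ and $e$ satisfying

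$$|(x,t)|=\rho,\qquad |e_i|\le(\eta\rho)^{k_i}\ \text{ for all } i,\qquad P(x,t)+e\in D .$$

The complexity of $E$ is structural, because $\eta$, $\rho_0$ and $P$ enter only through coefficients. By (2.1), $E$ contains the graph of $|z(t)|$ for $t>0$.

No fiber $E_t$ contains an octave $[\rho_1,2\rho_1]$. Indeed, by (2.1) the corresponding points $x$ would all lie in $A(t,4\eta\rho_1)$. The octave would then be covered by $Q$ intervals of length $8\eta\rho_1$, which is impossible since $8Q\eta<1$.

Take a cylindrical decomposition of the plane adapted to $E$. Over each open interval of the base, $E$ is a union of graphs and bands, which we group into maximal blocks of consecutive cells. Two blocks are separated by a continuous graph that misses $E$, so the graph of $|z(t)|$ stays in one block. The upper boundary of this block is a function of structural complexity. By the preceding paragraph it lies between $|z(t)|$ and $2|z(t)|$. Proposition 2.1 now gives (2.2).

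On one of the resulting intervals $T$, choose $\varphi(t)=ct^\beta$ with $|z(t)|\le\varphi(t)\le C|z(t)|$. Note that $t\le\varphi(t)$. Apply Proposition 2.2 to

$$W=\Big\{(t,\xi,\omega)\in T\times[-1,1]^{n+m}\ \Big|\ P(\varphi(t)\xi,t)+\big((\eta\varphi(t))^{k_i}\omega_i\big)_{i=1}^m\in D\Big\},$$

and remove the further octaves it provides. The branch gives a point of each fiber $W_\tau$, namely

$$\xi(\tau)=s(\tau)/\varphi(\tau),\qquad \omega_i(\tau)=R_i(z(\tau))/(\eta\varphi(\tau))^{k_i}.$$

Let $t\ne t'$ lie in one remaining interval, with $\lambda=|t'-t|/t\le\frac12$, and let $\tau$ lie between them. There is a point $(\xi,\omega)\in W_t$ within $2\lambda$ of $(\xi(\tau),\omega(\tau))$. Put $x=\varphi(t)\xi$. Since $|\varphi(\tau)-\varphi(t)|\le C\lambda\varphi(t)$ and $|\tau-t|\le\lambda\varphi(t)$, we have

$$|(x,t)-z(\tau)|\le C\lambda\varphi(t).$$

Moreover $G(x,t)+e\in D$ for

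$$e_i=\big[(\eta\varphi(t))^{k_i}\omega_i-(\eta\varphi(\tau))^{k_i}\omega_i(\tau)\big]+\big[R_i(z(\tau))-R_i(x,t)\big].$$

Each bracket is at most $C\lambda(\eta\varphi(t))^{k_i}$ in absolute value, the second by (2.1). As $\lambda\le\lambda^{\alpha k_i}$, it follows that $x\in A(t,\varepsilon)$ for $\varepsilon=C\eta\lambda^\alpha\varphi(t)$.

Thus the whole arc of $s$ between $t$ and $t'$ lies within $C\lambda\varphi(t)$ of $A(t,\varepsilon)$. Its diameter is at most $2Q(\varepsilon+C\lambda\varphi(t))$, which gives (2.3). □

For a base point $t_0$, define

$$H_0(h)=H(I_0\cap[t_0-h,t_0+h]),\qquad b_0(h)=H_0(h)\,h^{\alpha-1}.$$

**Claim 2.4.** *After a bounded number of additional octaves are removed, one has $b_0(h)\asymp ch^{-\theta}$ on each remaining interval, for some $c>0$ and some rational $\theta$ of height at most $N$.*

**Proof of Claim 2.4.** Let $T$ be an interval from Claim 2.3, and put

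$$\psi(h)=c_+h^{\beta_+-\alpha}+c_-h^{\beta_--\alpha},$$

omitting a term when the corresponding side lies outside $I_0$. By (2.2), $\psi\le CH_0$ on $T$.

Take $h_1<h$ in $T$ with $h_1>2\inf T$, and let $K=H_0(h_1)+\psi(h)$. Each term of $\psi$ is monotone, so $\psi\le CK$ on $[h_1,h]$. Consequently

$$|z(t)-z(t_0)|\le CK|t-t_0|^\alpha\qquad\text{when } t\in I_0,\ |t-t_0|\le h. \tag{2.4}$$

Consider $t,t'\in I_0$ with $|t'-t_0|\le u:=|t-t_0|\le h$. We assert that $|z(t')-z(t)|\le CK|t'-t|^\alpha$. If $u\le h_1$, this follows from the definition of $H_0(h_1)$. If $|t'-t|>u/2$, it follows from (2.4) at $t$ and $t'$. Otherwise $t$ and $t'$ lie on the same side of $t_0$, at distances in $[u/2,u]\subset T$, and it follows from (2.3) and (2.4).

Hence $H_0(h)\le C(H_0(h_1)+\psi(h))$. Let $H_*$ be the limit of $H_0(h_1)$ as $h_1\searrow2\inf T$. We obtain

$$H_0(h)\asymp H_*+\psi(h)\qquad\text{for } h\in T,\ h>2\inf T.$$

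The right side is a sum of at most three powers of $h$. Remove octaves containing the points where the largest term changes, and remove $[\inf T,2\inf T]$ if $\inf T>0$. □

The value of $N$ in these two claims is now fixed. Choose an integer $M\ge12$, large in comparison with the structural constants below, such that $3M^{-\nu}\le\frac12$. Then set

$$L=3N,\qquad\eta=\min\{M^{-L},1/(9Q)\}.$$

Divide $I_0$ repeatedly into $M$ equal closed subintervals, called *children*. The intervals of *level* $j$ have length $h_j=M^{-j}|I_0|$. For such an interval $I$, let $I^*$ be the intersection of $I_0$ with the concentric interval of three times the length, and define

$$b(I)=H(I^*)\,|I|^{\alpha-1},\qquad\Phi(I)=b(I)^r|I|=H(I^*)^r|I|^\nu .$$

The number $b(I)$ bounds the difference quotient of $s$ across $I$. For a child $J$ of $I$ we have $J^*\subset I^*$, and therefore

$$b(J)\le Mb(I),\qquad\Phi(J)\le M^{-\nu}\Phi(I). \tag{2.5}$$

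Call a child $J$ of $I$ *steep* if it has a descendant $J'$, lying $L$ levels below $I$, with $b(J')>M^2b(I)$. Call $J$ *singular* if it is steep and $I$ has at most three steep children. By (2.5),

$$\sum\{\Phi(J)\mid J\text{ a singular child of }I\}\le\tfrac12\Phi(I). \tag{2.6}$$

**Claim 2.5.** *Let $I_0\supset I_1\supset\cdots$ be a chain in which each interval is a child of the preceding one. Apart from at most $N(L+2)$ exceptional levels, the levels fall into runs of consecutive integers, and each maximal run has one of these properties:*

(i) *$b(I_{j'})\le Mb(I_j)$ for all $j\le j'$ in the run;*

(ii) *$I_{j+1}$ is singular for every $j$ in the run.*

**Proof of Claim 2.5.** Let $t_0$ be the common point of the chain, so that $b_0(h_j)\le b(I_j)\le2b_0(2h_j)$. Declare $j$ exceptional if $[h_{j+L},2h_j]$ meets one of the octaves removed for $t_0$. Each octave accounts for at most $L+2$ levels.

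Along a run of other levels, these intervals overlap. They therefore lie in a single interval on which Claim 2.3 applies and $b_0(h)\asymp ch^{-\theta}$. If $\theta\le0$, property (i) holds because $M$ is large.

If $\theta>0$, then $\theta\ge1/N$, and for $j$ in the run we get

$$b(I_{j+L})\ge C^{-1}M^3b(I_j)>M^2b(I_j).$$

Thus $I_{j+1}$ is steep. It remains to show that a child $J$ of $I_j$ that is disjoint from $I_{j+1}$ is not steep.

Let $J'$ be a descendant of $J$ of level $j+L$, and let $t,t'\in J'^*$. These points lie on one side of $t_0$, at distances between $h_j/(2M)$ and $2h_j$. Hence (2.3) applies, with

$$\lambda\le2M|t'-t|/h_j\le\tfrac12,\qquad |z(t)-z(t_0)|\le2b(I_j)h_j .$$

Since $|t'-t|\le3|J'|$ and $h_j=M^L|J'|$, it gives

$$b(J')\le C\,b(I_j)\big(M+\eta M^{\alpha+L(1-\alpha)}\big)\le C(M+1)\,b(I_j)\le M^2b(I_j).$$

So $I_j$ has at most three steep children, and (ii) holds. □

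**Claim 2.6.** *There is a constant $C_1$, depending only on $M$, $N$ and $r$, such that at every level the sum of $\Phi$ over all intervals is at most $C_1\Phi(I_0)$.*

**Proof of Claim 2.6.** Starting from an interval $I$ of level $j$, descend along any chain. Let $j'>j$ be the first level at which $b(I_{j'})>Mb(I)$. Let $j''>j'$ be the first later level at which $I_{j''}$ is not singular. Either may be infinite. When $j''$ is finite, call $I_{j''}$ a *successor* of $I$.

Put $\mathcal G_0=\{I_0\}$, and let $\mathcal G_{q+1}$ consist of the successors of the members of $\mathcal G_q$. When $j''$ is finite, the levels $j,\dots,j''-1$ include an exceptional one, since $j'$ rules out (i) and $j''$ rules out (ii). Claim 2.5 therefore shows that $\mathcal G_q$ is empty for $q>N(L+2)$.

For fixed $I$, the distinct intervals $I_{j'}$ arising from the various chains do not overlap. By (2.5) they satisfy $b(I_{j'})\le M^2b(I)$, so their $\Phi$ values add up to at most $M^{2r}\Phi(I)$. By (2.6), the sum over all the intervals $I_l$ with $j'\le l<j''$ is at most $2M^{2r}\Phi(I)$. The successors of $I$ are children of these intervals, so their sum is at most $2M^{2r+1}\Phi(I)$. Hence

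$$\sum_{I\in\mathcal G_q}\Phi(I)\le(2M^{2r+1})^q\,\Phi(I_0). \tag{2.7}$$

Now fix a level $l$. Every interval of that level occurs in the descent from some $I\in\bigcup_q\mathcal G_q$, with $j\le l<j''$. For given $I$, those with $l<j'$ do not overlap and have $b\le Mb(I)$, so they contribute at most $M^r\Phi(I)$. The others contribute at most $2M^{2r}\Phi(I)$. Summing (2.7) over $q\le N(L+2)$ proves the claim. □

Let $s_l$ be the piecewise affine interpolant of $s$ at the endpoints of the intervals of level $l$. Claim 2.6 gives $\int_{I_0}|\dot s_l|^r\,dt\le C_1\Phi(I_0)$. Since $s_l\to s$ uniformly and $r>1$, weak compactness shows that $s$ is absolutely continuous on $I_0$, with

$$\int_{I_0}|\dot s|^r\,dt\le C_1H(I_0)^r|I_0|^\nu .$$

This bound is uniform over the segments in the cube that are parallel to an edge. Integrating over the fixed coordinates, we conclude that $s$ is of class $W^{1,r}$ inside the cube. □

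**Remark 2.7.** Smoothness was used only through (2.1) and the local Lipschitz continuity of $G$, and the choice of $\eta$ did not involve $G$. The theorem therefore also holds if each $G_i$ is a polynomial in $x$ with coefficients of class $C^{k_i-1,1}$ in $p$. Indeed, a dilation of $p$ about $\bar p$ makes all weak derivatives of order $k_i$ that involve $p$ as small as desired. Then (2.1) holds with $P_i$ equal to the Taylor polynomial of degree $k_i-1$ plus the Taylor terms of degree $k_i$ in $x$ alone. Taking $\mathbb R^n=\mathbb R^m=\mathbb C$ and $D=\{0\}$ gives Theorem 1.1.

**Proof of Corollary 1.4.** The cardinalities of the sets $S(c)$ have a common bound $Q$. Let $\omega(\delta)$ be the infimum of the radii $\varepsilon$ such that every set $S(c+\delta\mathbb B)$ can be covered by $Q$ balls of radius $\varepsilon$. If $c_j\to c$ and $\delta_j\to0$, compactness of the graph puts $S(c_j+\delta_j\mathbb B)$ eventually inside any given neighborhood of $S(c)$. Hence $\omega(\delta)\to0$ as $\delta\searrow0$.

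Being semialgebraic, $\omega$ satisfies $\omega(\delta)\le C\delta^{1/k}$ near $0$ for some integer $k\ge2$. In the single-valued Hölder case this holds with the given $k$. Apply Theorem 1.3 to $G(x,p)=(c(p),x)$ and $D=\operatorname{gph}S$, with every $k_i=k$. □

**Proof of Theorem 1.5.** Fix $\bar p\in\Omega$, and let $\bar x=s(\bar p)$ and $\bar\mu=f(\bar x,\bar p)$. We work near $\bar p$, with constants that may now depend on $f$. Condition (1.1) is Robinson's constraint qualification for the system $(F(x,p),\mu)\in\operatorname{epi}g$ in the unknowns $(x,\mu)$. His stability theorem [20] provides $\kappa$ such that

$$\operatorname{dist}\big((x,\mu),\operatorname{epi}f(\cdot,p)\big)\le\kappa\operatorname{dist}\big((F(x,p),\mu),\operatorname{epi}g\big) \tag{2.8}$$

for $(x,\mu,p)$ near $(\bar x,\bar\mu,\bar p)$.

*Case* (a). We first show that there exist $\Lambda\ge\sigma$ and $\delta\in(0,1)$ with

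$$g(F(x,p)+u)+\Lambda|u|\ge f(s(p),p)+\sigma|x-s(p)|^k\quad\text{when }|x-\bar x|,\,|p-\bar p|,\,|u|\le\delta. \tag{2.9}$$

Applying (2.8) to $(\bar x,\bar\mu)$ and using (a), we get $\limsup_{p\to\bar p}f(s(p),p)\le\bar\mu$. Put $\mu=g(F(x,p)+u)$. If $\mu$ exceeds $\bar\mu$ by a fixed positive amount, (2.9) is clear for small $\delta$. Otherwise $\mu$ is near $\bar\mu$, by lower semicontinuity. Then (2.8) gives $(x',\mu')\in\operatorname{epi}f(\cdot,p)$ within $\kappa|u|$ of $(x,\mu)$, and (a) at $x'$ yields (2.9).

From here on only (2.9) and the semialgebraicity of $g$ are needed. In the piecewise-$C^k$ case, retain the pieces containing $F(\bar x,\bar p)$ and replace $F$ and $g$ by

$$\hat F=(F,(g_i\circ F)_i),\qquad \hat g(u,w)=\min\{w_i\mid u\in D_i\}.$$

Then $\hat g$ is semialgebraic and $\hat g\circ\hat F=f$ locally. Since the $g_i$ are locally Lipschitz, (2.9) persists with a larger $\Lambda$. So we may suppose that $g$ is semialgebraic.

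Let $G=(F,\nabla_1F,\dots,\nabla_1^{k-1}F)$. The entries of $\nabla_1^jF$ are $C^{k-j}$, and we assign them the order $k-j$. For a tuple $a=(a_0,\dots,a_{k-1})$ of arrays of the same shapes, put

$$T_a(\xi)=\sum_{j<k}\frac1{j!}a_j[\xi^j]+\frac1{k!}\nabla_1^kF(\bar x,\bar p)[\xi^k].$$

After decreasing $\delta$, we have

$$|F(x+\xi,p)-T_{G(x,p)}(\xi)|\le\frac\sigma{2\Lambda}|\xi|^k \tag{2.10}$$

whenever $x$ and $x+\xi$ lie in $\bar x+\delta\mathbb B$ and $|p-\bar p|\le\delta$. Define the semialgebraic set

$$D=\big\{a\ \big|\ g(a_0)<\infty,\ \ g(T_a(\xi)+u)+\Lambda|u|\ge g(a_0)\text{ when }|\xi|,|u|\le\delta/2\big\}.$$

By (2.9) and (2.10), $G(s(p),p)\in D$ for $p$ near $\bar p$.

Suppose that $a=G(x,p)+e\in D$, where the entries of the block $e_j$ are at most $\varepsilon^{k-j}$ in size, and that $\varepsilon$ and $\xi=s(p)-x$ are small. For $u=F(s(p),p)-T_a(\xi)$, the definition of $D$ and (2.9) give

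$$f(s(p),p)+\Lambda|u|\ge g(a_0)\ge f(s(p),p)+\sigma|\xi|^k-\Lambda|e_0|.$$

Estimating $u$ by (2.10), we find that $|\xi|^k\le C\sum_{j<k}\varepsilon^{k-j}|\xi|^j$, and hence $|\xi|\le C\varepsilon$. Thus $s$ has the assigned order near $\bar p$, and Theorem 1.3 applies.

*Case* (b). If $g$ is semialgebraic, take $G=(F,\nabla_1F)$, with orders $2$ and $1$ for the two blocks, and

$$D=\{(w,B)\mid0\in B^*\partial g(w)\}.$$

In the piecewise-$C^2$ case, discard the pieces of lower dimension than $\operatorname{dom}g$. Then [4, Proposition 2.1] states that

$$\partial g(w)=\operatorname{co}\{\nabla g_i(w)\mid w\in D_i\}+N_{\operatorname{dom}g}(w).$$

For the pieces containing $F(\bar x,\bar p)$, append the $C^1$ mappings $\nabla g_i\circ F$ to $G$ with order $1$, and use the new coordinates in place of $\nabla g_i(w)$ in defining $D$.

In either case $D$ is semialgebraic and $s$ is a branch. Also, for small $\varepsilon$ and $(x,p)$ near $(\bar x,\bar p)$, having $x\in A(p,\varepsilon)$ implies that there exist $u,B,y$ with

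$$y\in\partial g(F(x,p)+u),\qquad|u|\le C\varepsilon^2,\qquad|B-\nabla_1F(x,p)|+|B^*y|\le C\varepsilon .$$

These vectors $y$ are bounded, since otherwise a limit of normalized vectors would violate (1.1). Consequently $|\nabla_1F(x,p)^*y|\le C\varepsilon$, and $\mu=g(F(x,p)+u)$ is near $\bar\mu$. The subgradient inequality gives a constant $C_2$ such that

$$f(x',p)\ge\mu+\langle y,F(x',p)-F(x,p)-u\rangle\ge\mu-C_2(\varepsilon^2+|x'-x|^2)$$

for $x'$ in a closed ball of fixed radius around $x$. On the other hand, (2.8) provides $x_1$ with $|x_1-x|\le C\varepsilon^2$ and $f(x_1,p)\le\mu+C\varepsilon^2$.

Let $x_2$ minimize $f(x',p)+(C_2+1)|x'-x|^2$ over the ball. Comparison with $x_1$ shows that $|x_2-x|\le C\varepsilon$. So $x_2$ is an interior point when $\varepsilon$ is small, and Fermat's rule gives $\operatorname{dist}(0,\partial_1f(x_2,p))\le C\varepsilon$. By (b), the points $x$ under consideration are covered by $Q$ balls of radius $C\varepsilon$. Theorem 1.3 applies again.

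In both cases $0\in\partial_1f(s(p),p)$. When $d=1$, relation (1.2) therefore holds at each point of differentiability, by the definition of the outer limit. □

The last proof adds successive oscillations to a path, in the manner of Riesz products [21] and of Nash's construction [22]. The objective function is modified along with the path so that its convexity bounds never deteriorate.

**Proof of Theorem 1.6.** Identify $\mathbb R^n$ with $\mathbb K=\mathbb R$ or $\mathbb C$. Take a smooth function $\chi$ on $\mathbb K$, equal to $1$ for $|\zeta|\le1$ and to $0$ for $|\zeta|\ge2$. Put

$$\Psi(\zeta,\vartheta)=\chi(\zeta)\big(|\zeta-\gamma\sin\vartheta|^2-|\zeta|^2\big).$$

Here $\gamma\ne0$ is real if $n=1$ and purely imaginary if $n=2$. It is taken so small that $|\gamma|<\frac12$ and $\|\nabla^2\Psi\|\le\frac18$ everywhere.

We construct smooth paths $s_j:[0,1]\to\mathbb K$ with $\dot s_j\ne0$, and smooth functions $f_j$ on $\mathbb K\times[0,1]$ that equal $|x-s_j(t)|^2$ near the graph of $s_j$ and satisfy

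$$\nabla^2f_j[(\xi,\tau)^2]\ge-|\xi|^2,\qquad\nabla^2f_j[(\xi,0)^2]\ge|\xi|^2. \tag{2.11}$$

Start with $s_0(t)=t$ and $f_0(x,t)=|x-t|^2$. For a large frequency $\omega=\omega_j\in2\pi\mathbb N$, let

$$s_{j+1}=s_j+\frac{\gamma\,\dot s_j\sin\omega t}{\omega},\qquad f_{j+1}=f_j+\frac{|\dot s_j|^2}{\omega^2}\,\Psi\Big(\frac{\omega(x-s_j)}{\dot s_j},\ \omega t\Big).$$

The change in $f_j$ is supported in the tube $|x-s_j|\le2|\dot s_j|/\omega$. For large $\omega$ we have $f_j=|x-s_j|^2$ around this tube. Hence $f_{j+1}=|x-s_{j+1}|^2$ where $|x-s_j|<|\dot s_j|/\omega$, and this region contains the graph of $s_{j+1}$. Also

$$\dot s_{j+1}=\dot s_j(1+\gamma\cos\omega t)+O(1/\omega), \tag{2.12}$$

which is nonzero for large $\omega$. The $O$ terms here and below refer to fixed $j$.

Write $w=\xi-\dot s_j\tau$. Differentiation on the tube gives

$$\nabla^2f_{j+1}[(\xi,\tau)^2]=2|w|^2+|\dot s_j|^2\,\nabla^2\Psi[(w/\dot s_j,\tau)^2]+O(1/\omega)(|\xi|^2+\tau^2).$$

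For large $\omega$ this is at least $2|w|^2-\frac14(|w|^2+|\dot s_j\tau|^2)$. Since $|\dot s_j\tau|^2\le2|\xi|^2+2|w|^2$, and $w=\xi$ when $\tau=0$, both inequalities in (2.11) pass to $f_{j+1}$.

By letting the frequencies grow fast enough, we make $s_j\to s$ and $f_j\to f$ uniformly. We can moreover make $\|s-s_j\|_\infty$ smaller than any positive number prescribed after $s_j$ has been constructed. The convexity properties of $f$ follow from (2.11). Since $f_j(x,t)\ge\frac12|x-s_j(t)|^2$ and $f_j(s_j(t),t)=0$, the unique minimizer of $f(\cdot,t)$ is $s(t)$.

For $n=1$, each $s_j$ increases from $0$ to $1$, so $s$ is nondecreasing and nonconstant. The mean value of $(1+\gamma\cos\vartheta)^{1/2}$ is less than some $q<1$. By (2.12) we can therefore arrange that $\int_0^1\dot s_j^{1/2}dt\le q^j$. Choose a partition of $[0,1]$ so fine that

$$\sum_I(|I|\,\Delta_Is_j)^{1/2}<2q^j,$$

where $\Delta_I$ denotes the increment over $I$. Require $s$ to be so close to $s_j$ that it satisfies the same inequality. By the Cauchy–Schwarz inequality, $\int_0^1\dot s^{1/2}dt<2q^j$ for every $j$. Thus $\dot s=0$ almost everywhere.

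For $n=2$ we have $|1+\gamma\cos\vartheta|\ge1$, so (2.12) lets us keep $|\dot s_j|>\frac12$ for all $j$. At a point where $\sin\omega_jt=1$, the second difference of $s_{j+1}$ with step $\pi/\omega_j$ equals

$$-4\gamma\dot s_j/\omega_j+O(\omega_j^{-2}).$$

With $\omega_j$ large and $s$ close enough to $s_{j+1}$, the same second difference of $s$ has modulus at least $|\gamma|/\omega_j$. For large $j$, such points occur within $2\pi/\omega_j$ of any given $t\in(0,1)$. Differentiability of $s$ at $t$ would make these second differences $o(1/\omega_j)$. Hence $s$ is nowhere differentiable. □
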